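# Weisfeiler and Lehman Recognise Homotopy Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Simplicial message passing was designed to exploit topology, yet the Simplicial Weisfeiler-Lehman (SWL) test that bounds its power cannot determine homology. Tests on $k$-tuples are stronger, but to decide isomorphism their order $k$ must grow with the input. We show that for homotopy types it need not. If a complex has total Betti number $\beta$, maximised over coefficient fields, then the test of order $2\beta+2$ determines its integral cohomology ring and, among simply connected complexes, its homotopy type. This holds for triangulations of any size and dimension, and the order is optimal up to a constant factor. We also identify what the hierarchy misses: for complexes with finite or perfect fundamental group, the homotopy information it retains is exactly Quillen's plus construction. Thus order two detects acyclicity, while no order detects contractibility. The proofs extend a part of Smith theory from group actions to stable colourings.

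## 1. Introduction

Simplicial complexes describe relations between more than two objects, and they also describe spaces. Bodnar et al. (2021) introduced Message Passing Simplicial Networks (MPSNs) for learning on them and measured their power by the SWL test. In an appendix, they asked for tests better adapted to the topology of a complex. Eitan et al. (2025) showed that the concern was justified, since higher-order message passing determines neither orientability nor homology.

The usual remedy is to colour tuples. For large enough order this decides isomorphism, and hence every topological property, but the order required is linear in the size of the input (Cai et al., 1992). Restricting the topology does not help, because the cone over any hard instance is contractible. Even homology looks out of reach: torsion involves linear algebra over finite fields, which no fixed order can perform (Atserias et al., 2009).

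We show that the order needed to recognise a simply connected homotopy type nevertheless depends only on that homotopy type. Our main tool is the quotient that identifies simplices of equal colour. After marking one simplex of the barycentric subdivision per generator of mod $p$ homology, this quotient preserves mod $p$ homology. Indistinguishable complexes share such quotients, and the quotients for different primes can be assembled into a homotopy equivalence.

We then prove matching limitations. Order linear in the total Betti number is necessary, and finitely generated perfect subgroups of the fundamental group are invisible at every order. Together, these results describe exactly what the hierarchy sees when the fundamental group has a perfect subgroup of finite index. All proofs are in Appendices A–D.

## 2. Background

Simplicial complexes are finite and nonempty, and $\simeq$ denotes homotopy equivalence.

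**Definition 1 (Flags).** An *$n$-flag* of $K$ is a chain of simplices $\sigma_0\subsetneq\dots\subsetneq\sigma_n$. Its *type* is $(\dim\sigma_0,\dots,\dim\sigma_n)$. For $n\ge1$, the face map $d_i$ deletes $\sigma_i$.

Flags are the simplices of the barycentric subdivision $\operatorname{sd}K$, which we identify with $K$ as a space. They form a *$\Delta$-complex*: a graded set of cells with face maps satisfying $d_id_j=d_{j-1}d_i$ for $i<j$. A $\Delta$-complex has boundary operator $\partial=\sum_i(-1)^id_i$.

**Definition 2 (Total Betti number).** For a prime $p$, put
$$\beta_p(K)=\sum_n\dim\widetilde H_n(K;\mathbb F_p),\qquad \beta(K)=\max_p\beta_p(K).$$

This homotopy invariant is smaller than the number of cells in any CW model of $K$. It equals $1$ for spheres. It equals $0$ exactly when $K$ is *acyclic*, that is, has the integral homology of a point.

An *$R$-equivalence* is a map inducing isomorphisms on homology with coefficients in $R$. A connected space is *nilpotent* if its fundamental group is nilpotent and acts nilpotently on the higher homotopy groups. Simply connected spaces and tori are examples.

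A group is *perfect* if it equals its commutator subgroup. Every group has a largest perfect subgroup, its *perfect radical*. A group is *virtually perfect* if this subgroup has finite index. All finite groups and all perfect groups are virtually perfect.

**Definition 3 (Plus construction).** A map $X\to Z$ of connected spaces is *acyclic* if its pullback along the universal cover of $Z$ is a $\mathbb Z$-equivalence. The *plus construction* $X\to X^+$ is an acyclic map whose kernel on $\pi_1$ is the perfect radical.

It exists and is unique up to homotopy equivalence (see Hausmann & Husemoller, 1979). If $X$ is simply connected, then $X^+\simeq X$.

## 3. Higher-Order Simplicial WL Test

For $k\ge2$, we write *$k$-SWL* for the folklore $k$-dimensional WL test run on flags.

1. The initial colour of a tuple $\mathbf x=(x_1,\dots,x_k)$ of flags records their types and which relations $x_a=x_b$ and $x_a=d_ix_b$ hold.
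2. Writing $\mathbf x[a\leftarrow y]$ for $\mathbf x$ with $x_a$ replaced by $y$, the update is
$$c^{t+1}_{\mathbf x}=\mathrm{HASH}\Big(c^t_{\mathbf x},\ \{\!\{(c^t_{\mathbf x[1\leftarrow y]},\dots,c^t_{\mathbf x[k\leftarrow y]})\mid y\text{ a flag}\}\!\}\Big).$$
3. Two complexes are refined together until the colouring is stable. We write $K\equiv_kL$ if their colour histograms agree.

Order two is the 3-WL test of Bodnar et al. (2021), applied to flags. To *mark* a tuple $S$ of flags, we let the initial colours also record the positions at which each flag occurs in $S$.

**Definition 4 (Colour quotient).** Let $c_S$ be the stable 2-SWL colouring of $K$ with $S$ marked. The *colour quotient* $Q_S$ is the $\Delta$-complex obtained from $\operatorname{sd}K$ by identifying flags $x,y$ with $c_S(x,x)=c_S(y,y)$.

Without marks, the quotient can lose topology: a polygon collapses to an interval. A few marks prevent this, however large the colour classes remain.

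**Theorem 5 (Common quotient).** *Let $p$ be a prime and let $K\equiv_kL$ with $k\ge\beta_p(K)+2$. One can mark $\beta_p(K)$ flags in each complex so that they have the same colour quotient $Q$, and both maps $K\to Q\leftarrow L$ are $\mathbb F_p$-equivalences.*

The marks may depend on $p$. By keeping the marks for one prime in place while treating each of the others, we make these equivalences compatible. This gives our main result.

**Theorem 6 (Recognition of homotopy types).** *Let $K\equiv_kL$ with $k\ge2\beta(K)+2$.*

1. *The graded rings $H^*(K;\mathbb Z)$ and $H^*(L;\mathbb Z)$ are isomorphic. In particular, $K$ and $L$ have the same integral homology.*
2. *If $K$ and $L$ are simply connected, or more generally nilpotent, then $K\simeq L$.*
3. *If $K$ is connected, then for each prime $p$ the largest residually $p$ quotients of $\pi_1K$ and $\pi_1L$ are isomorphic.*

Nothing is assumed about the sizes or dimensions of the complexes, or about $\beta(L)$. A group is *residually $p$* if its homomorphisms to finite $p$-groups separate elements. Part 3 therefore also gives $K\simeq L$ when both are aspherical with residually $p$ fundamental groups. This covers the homotopy types of connected graphs and of orientable surfaces of positive genus.

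**Corollary 7.** *If $K$ is acyclic and $K\equiv_2L$, then $L$ is acyclic. If $K\simeq S^n$ with $n\ge2$, and $L\equiv_4K$ is simply connected, then $L\simeq S^n$.*

Part 2 goes well beyond cohomology. For example, the spaces $S^n\cup_fe^m$ with $m-2\ge n\ge2$ all have $\beta=2$. Order six thus separates all their homotopy types, although these depend on $f\in\pi_{m-1}(S^n)$.

**Clique Complexes.** The theorem also applies to the ordinary WL hierarchy on graphs.

**Corollary 8.** *Let $K$ and $L$ be the clique complexes of two graphs with clique number at most $\omega$. If the folklore WL test of dimension $\omega(2\beta(K)+3)-1$ does not distinguish the graphs, then the conclusions of Theorem 6 hold.*

## 4. Limits of the Hierarchy

**Dependence on Betti Numbers.** Theorem 6 is optimal up to a constant factor, already for homology.

**Theorem 9.** *For every $k\ge2$ there are simply connected complexes $K\equiv_kL$, of dimension at most three and with $O(k)$ simplices, such that $H_2(K;\mathbb F_2)\not\cong H_2(L;\mathbb F_2)$. In particular, $\beta(K)=O(k)$.*

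**Dependence on the Fundamental Group.** Part 2 of Theorem 6 needs a hypothesis on both fundamental groups.

**Theorem 10 (Perfect subgroups are invisible).** *Let $K$ be connected and let $N$ be a finitely generated perfect subgroup of $\pi_1K$. For every $k\ge2$ there are complexes $K'\equiv_kK''$ such that $K'\simeq K$, and there is an acyclic map $K\to K''$ whose kernel on $\pi_1$ is the normal closure of $N$.*

Taking $N=\pi_1K$, every finite acyclic homotopy type has a model that $k$-SWL confuses with a contractible complex. The Poincaré homology sphere with an open ball removed is a non-contractible example. Hence no order detects contractibility or simple connectivity.

**An Exact Characterisation.** The test also separates different triangulations of one space. The following relation discards those distinctions.

**Definition 11.** Let $\sim_k$ be the equivalence relation on complexes generated by $\equiv_k$ and $\simeq$.

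A homotopy invariant is a function of the output of $k$-SWL exactly when it is constant on the classes of $\sim_k$.

**Theorem 12 (Classification).** *Let $K$ be connected with virtually perfect fundamental group. There is a number $k_0$, depending only on the homotopy type of $K^+$, such that for all $k\ge k_0$ and all complexes $L$,*
$$K\sim_kL\iff L\text{ is connected and }L^+\simeq K^+.$$
*If $H_1(K;\mathbb Z)=0$, one can take $k_0=2\beta(K)+2$.*

## 5. Simplicial Networks by Homotopy Type

**Higher-Order Networks.** As in Maron et al. (2019), a *network of order $k$* starts from an encoding of the initial colours and applies layers
$$h^{t+1}_{\mathbf x}=U^t\Big(h^t_{\mathbf x},\ \sum_yM^t\big(h^t_{\mathbf x[1\leftarrow y]},\dots,h^t_{\mathbf x[k\leftarrow y]}\big)\Big),$$
where $U^t$ and $M^t$ are ReLU MLPs. It ends with a sum readout and an MLP.

**Corollary 13.** *On any finite family of nilpotent complexes with $\beta\le b$, every real-valued homotopy invariant is computed exactly by some network of order $2b+2$.*

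Only the width and depth depend on the size of the complexes.

**Local Message Passing.** For rational information, marks and local messages suffice. In *SWL with $m$ marks*, we run the original SWL test on $\operatorname{sd}K$ once for each marked $m$-tuple of flags. Initial colours record types and marks. The output is the multiset of stable histograms. This is the simplicial version of ordered subgraph aggregation (Qian et al., 2022), and each run can be carried out by an MPSN.

**Theorem 14.** *Let $m=\sum_n\dim H_n(K;\mathbb Q)$. If SWL with $m$ marks does not distinguish $K$ and $L$, then there are $\mathbb Q$-equivalences $K\to Q\leftarrow L$. If both complexes are simply connected, they therefore have the same rational homotopy type.*

**Complexity.** In bounded dimension, the number $F$ of flags is linear in the number of simplices. Since $k$-SWL refines $F^k$ tuples, the test in Theorem 6 then runs in polynomial time for each fixed homotopy type.

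## 6. Discussion and Conclusion

**Expressivity of Topological Networks.** The closest work is that of Eitan et al. (2025), who exhibit topological blind spots of message passing and obtain full expressivity by allowing tensors of arbitrary order. Akbari et al. (2026) characterise tuple-based tests on combinatorial complexes by counting logics and pebble games. On surfaces, bounded order already decides isomorphism (Grohe & Kiefer, 2019; De Santis et al., 2027). That route is closed for general complexes of a fixed homotopy type. To our knowledge, Theorem 6 is the first bound for them that is independent of the triangulation.

**Smith Theory.** A theorem of Floyd states that the orbit space of a finite group acting on a finite mod $p$ acyclic complex is mod $p$ acyclic (see Bredon, 1972, Ch. III). Webb (1991) obtained equivariant splittings of the associated chain complexes. Appendix A proves analogues for stable colourings, which need not come from a group. We use the classical transfer, but replace Sylow subgroups and fixed sets by the $p$-adic valuations of colour class sizes. Theorem 14 uses the known link between marking and spectra (Rattan & Seppelt, 2023).

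**Lower Bounds.** Our examples use the parity twist of Cai et al. (1992), uniquely solvable systems in the spirit of Gurevich & Shelah (1996), and the expansion argument of Ben-Sasson & Wigderson (2001). Theorem 9 is a topological form of the lower bound of Atserias et al. (2009). In Theorem 10, commutators act as conjunctions, as they do in Barrington (1989). The new step there is to control the whole homotopy type on both sides of the twist.

**Conclusion.** Order $\Theta(\beta)$ is sufficient, and in the worst case necessary, to separate simply connected homotopy types. For virtually perfect fundamental groups, the hierarchy sees exactly the plus construction. We leave open the classification for other infinite groups, and whether the local test of Theorem 14 can recover torsion with a bounded number of further marks.

## References

Akbari, A., Souza, A. H., and Garg, V. The logical expressiveness of topological neural networks. arXiv:2604.19212, 2026.

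Atserias, A., Bulatov, A., and Dawar, A. Affine systems of equations and counting infinitary logic. *Theoret. Comput. Sci.*, 410, 2009.

Barrington, D. A. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.*, 38, 1989.

Ben-Sasson, E. and Wigderson, A. Short proofs are narrow: resolution made simple. *J. ACM*, 48, 2001.

Bodnar, C., Frasca, F., Wang, Y. G., Otter, N., Montúfar, G., Liò, P., and Bronstein, M. Weisfeiler and Lehman go topological: Message passing simplicial networks. In *ICML*, 2021.

Bousfield, A. K. and Kan, D. M. *Homotopy Limits, Completions and Localizations*. Springer, 1972.

Bredon, G. E. *Introduction to Compact Transformation Groups*. Academic Press, 1972.

Cai, J.-Y., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 1992.

De Santis, F. F., Lüderssen, S., Indri, P., Kriege, N. M., Gärtner, T., and Drucks, T. Weisfeiler-Leman for embedded graphs: Topological message passing on surfaces. arXiv:2612.49433, 2027.

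Eitan, Y., Gelberg, Y., Bar-Shalom, G., Frasca, F., Bronstein, M., and Maron, H. Topological blindspots: Understanding and extending topological deep learning through the lens of expressivity. In *ICLR*, 2025.

Grohe, M. and Kiefer, S. A linear upper bound on the Weisfeiler-Leman dimension of graphs of bounded genus. In *ICALP*, 2019.

Gurevich, Y. and Shelah, S. On finite rigid structures. *J. Symb. Log.*, 61, 1996.

Hausmann, J.-C. and Husemoller, D. Acyclic maps. *Enseign. Math.*, 25, 1979.

Hella, L. Logical hierarchies in PTIME. *Inf. Comput.*, 129, 1996.

Maron, H., Ben-Hamu, H., Serviansky, H., and Lipman, Y. Provably powerful graph networks. In *NeurIPS*, 2019.

May, J. P. and Ponto, K. *More Concise Algebraic Topology*. University of Chicago Press, 2012.

Qian, C., Rattan, G., Geerts, F., Morris, C., and Niepert, M. Ordered subgraph aggregation networks. In *NeurIPS*, 2022.

Rattan, G. and Seppelt, T. Weisfeiler-Leman and graph spectra. In *SODA*, 2023.

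Stallings, J. Homology and central series of groups. *J. Algebra*, 2, 1965.

Thomason, R. W. Homotopy colimits in the category of small categories. *Math. Proc. Cambridge Philos. Soc.*, 85, 1979.

Webb, P. J. A split exact sequence of Mackey functors. *Comment. Math. Helv.*, 66, 1991.

# Appendix

## A. Proofs of Colour Quotient Results

We use the standard characterisation of $\equiv_k$ (Cai et al., 1992; Hella, 1996). It is equivalence in counting logic with $k+1$ variables, and it holds exactly when Duplicator wins the following game with $k+1$ pebble pairs. In each round, Spoiler lifts a pair, Duplicator chooses a bijection $f$ between the two sets of flags, and Spoiler places the pair on some $(x,f(x))$. Duplicator must keep the pebbled map a partial isomorphism forever. Leaving one pair in place gives the following rule.

**(M)** If $(K,S)\equiv_k(L,T)$ and $k\ge3$, then for each flag $x$ there is a flag $y$ with $(K,Sx)\equiv_{k-1}(L,Ty)$.

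In the rest of this appendix, $X$ is a finite $\Delta$-complex and coefficients lie in $\mathbb F_p$. Chains are columns and cochains are rows, so the coboundary of $\varphi$ is $\varphi\partial$. We write $C_n$ for the $n$-chains, $I_n$ for the projection onto them, and $\partial_n=\partial I_n$.

**Definition 15.** A colouring $c$ of pairs of cells is *coherent* if $c(x,y)$ determines:

- whether $x=y$, the dimensions of $x$ and $y$, and all $i$ with $x=d_iy$;
- the colour $c(y,x)$;
- for all colours $R,R'$, the number of $z$ with $c(x,z)=R$ and $c(z,y)=R'$.

Coherent colourings of two complexes are *matched* if they use the same colours and each colour determines the same data in both.

If $(K,S)\equiv_2(L,T)$, then $c_S$ and $c_T$ are coherent and matched.

**Basic Properties.** The *fibres* of $c$ are the classes of $x\mapsto c(x,x)$. By the axioms, each colour class lies in a product $F\times F'$ of fibres and meets the row of every $x\in F$. The matrices constant on colour classes form an algebra $\mathcal A(c)$. It is closed under transposition and contains $\partial$ and each $I_n$. A matrix is *block constant* if it is constant on every product of two fibres. Such matrices lie in $\mathcal A(c)$.

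For a cell $e$, let $\mathcal P_e$ be the partition of the cells by $y\mapsto c(e,y)$. Choose one cell $e$ in each fibre. A matrix in $\mathcal A(c)$ is determined by the chosen rows, and row $e$ can be any $\mathcal P_e$-constant vector.

Call a partition $\mathcal P$ *stable* if it refines the fibres and, for each colour $R$ and class $A$, the number of $y\in A$ with $c(x,y)=R$ depends only on the class of $x$. The axioms show that the fibre partition and each $\mathcal P_e$ are stable. A stable partition has two properties.

- Multiplication by $\mathcal A(c)$ preserves $\mathcal P$-constant chains and cochains.
- Each $d_i$ maps a class $A$ onto a class $d_iA$, and every element of $d_iA$ has $|A|/|d_iA|$ preimages in $A$.

Hence $X/\mathcal P$ is a $\Delta$-complex, whose cochains are the $\mathcal P$-constant cochains of $X$. This justifies Definition 4. Matched colourings have the same quotient by their fibres.

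**Lemma 16.** *Let $\mathcal P$ be stable and let $n\ge0$. Suppose that*

1. *some $s\in\mathcal A(c)$ maps $C_n$ to $C_{n+1}$ and satisfies $\partial sz=z$ for every $n$-boundary $z$;*
2. *$H^n(X)$ is spanned by classes of fibre-constant cocycles.*

*Then $q:X\to X/\mathcal P$ is surjective on $H_n$. Consequently, every $\mathcal P$-constant $n$-coboundary is the coboundary of a $\mathcal P$-constant cochain.*

**Proof.** Let the *level* $\ell(A)$ of a class be the exponent of $p$ in $|A|$. Since $|d_iA|$ divides $|A|$, faces never have larger level. For a chain $u$ of $X/\mathcal P$, let $u_v$ be its part of level $v$. Define
$$\tau(A)=\frac{p^{\ell(A)}}{|A|}\sum_{x\in A}x .$$
The coefficient is a unit modulo $p$, so $\tau$ is a linear bijection from the chains of $X/\mathcal P$ to the $\mathcal P$-constant chains of $X$. Counting preimages gives $d_i\tau(A)=p^{\ell(A)-\ell(d_iA)}\tau(d_iA)$. Therefore
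$$\partial\tau(u_v)=\tau\big((\partial u_v)_v\big),\qquad q\tau(u_v)=p^vu_v.\tag{1}$$

Let $z\ne0$ be an $n$-cycle of $X/\mathcal P$. We show that its homology class comes from $X$, by induction on the largest level $v$ occurring in $z$. We have $(\partial z_v)_v=(\partial z)_v=0$, so $\tau(z_v)$ is a cycle by (1). If $v=0$, then $z=q\tau(z_0)$ and we are done.

If $v>0$, then $q\tau(z_v)=0$. Thus every fibre-constant cochain vanishes on $\tau(z_v)$, which is a boundary by hypothesis 2. The chain $s\tau(z_v)$ is $\mathcal P$-constant, so it equals $\tau(w)$ for some $w$. Hypothesis 1 and (1) give
$$\tau(z_v)=\partial\tau(w)=\sum_j\tau\big((\partial w_j)_j\big).$$
Comparing level $v$ yields $z_v=(\partial w_v)_v$. The cycle $z-\partial w_v$ is homologous to $z$ and involves only levels below $v$. This completes the induction.

By duality, $q^*$ is injective on $H^n$, which is the last assertion. ∎

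A *certificate* for $c$ is a matrix $s\in\mathcal A(c)$, raising dimension by one, such that $I-\partial s-s\partial$ is block constant.

**Lemma 17.** *Suppose a coherent colouring $c_S$ of $X$ is given for each tuple $S$ of cells. Assume that each entry of $S$ is a singleton fibre of $c_S$, and that extending $S$ refines $c_S$. Then $c_S$ has a certificate for some $S$ of length $\beta_p(X)$.*

**Proof.** We work downwards through $n=\dim X,\dots,0$. Step $n$ starts with a tuple $S$ and a map $s_n:C_n\to C_{n+1}$ in $\mathcal A(c_S)$ such that
$$\partial_{n+1}s_n\partial_{n+1}=\partial_{n+1}.\tag{2}$$
Initially $S$ is empty and $s_n=0$.

*Adding marks.* Put $P=I_n-\partial_{n+1}s_n$. Its rows are cocycles by (2). They span all $n$-cocycles, since $\varphi P=\varphi$ for each such cocycle $\varphi$. Choose $\dim\widetilde H_n(X)$ rows whose classes form a basis of $H^n(X)$, together with the constant cochain $1$ if $n=0$. Call these basis cocycles $\varphi_j$, and append the indices of the chosen rows to $S$.

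Row $e$ of $P$ is the indicator of $\{e\}$ times $P$. The chosen indices are now singleton fibres, so every $\varphi_j$ is fibre constant. Both hypotheses of Lemma 16 hold for the new $c_S$.

*Constructing $s_{n-1}$.* Choose a representative $e$ of each fibre of $n$-cells, and write row $e$ of $P$ as
$$P_e=\sum_j\lambda_j(e)\varphi_j+\psi_e,$$
where $\psi_e$ is a coboundary. It is $\mathcal P_e$-constant, because the other terms are. Lemma 16 gives a $\mathcal P_e$-constant $(n-1)$-cochain $t_e$ with $\psi_e=t_e\partial_n$. For $n=0$, both are zero.

Let $s_{n-1}:C_{n-1}\to C_n$ be the element of $\mathcal A(c_S)$ with these rows $t_e$. Extend each $\lambda_j$ to a fibre-constant $n$-chain, and put $E_n=\sum_j\lambda_j\varphi_j$. This matrix is block constant, and
$$P=E_n+s_{n-1}\partial_n,\tag{3}$$
because both sides lie in $\mathcal A(c_S)$ and agree in the representative rows.

*Restoring (2).* Choose cycles $z_j$ dual to the $\varphi_j$. By (3), $\lambda_j=E_nz_j=Pz_j$, which is a cycle. Hence $\partial_nE_n=0$, and (3) gives $\partial_ns_{n-1}\partial_n=\partial_nP=\partial_n$.

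Later marks preserve both membership in the algebra and block constancy. At the end, $s=\sum_ns_n$ satisfies $I-\partial s-s\partial=\sum_nE_n$ by (3). ∎

**Lemma 18.** *Let $X$ and $Y$ have matched colourings, with common quotient $Q$ by the fibres. If the colouring of $X$ has a certificate, then both maps $X\to Q\leftarrow Y$ are $\mathbb F_p$-equivalences.*

**Proof.** The map $\varphi\mapsto\varphi s$ preserves the subcomplex $C^*(Q)\subseteq C^*(X)$. Moreover, $\varphi(I-\partial s-s\partial)\in C^*(Q)$ for every cochain $\varphi$. So $s$ contracts $C^*(X)/C^*(Q)$, and $X\to Q$ is an $\mathbb F_p$-equivalence.

Matching colours gives an isomorphism of the two algebras that preserves $\partial$, degrees and block constancy. The image of $s$ is therefore a certificate for $Y$, and the same argument applies. ∎

For Theorem 12 we need a version of Theorem 5 for covering spaces.

**Proposition 19.** *Let $(K,S)\equiv_k(L,T)$, let $\widetilde Q\to Q_S$ be a finite covering, and let $\widetilde K,\widetilde L$ be its pullbacks. Put $b=\beta_p(\widetilde K)$ and assume $k\ge b+2$. Then $S,T$ have extensions $S',T'$ by $b$ marks such that $(K,S')\equiv_{k-b}(L,T')$ and the maps*
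$$\widetilde K\longrightarrow Q_{S'}\times_{Q_S}\widetilde Q\longleftarrow\widetilde L$$
*are $\mathbb F_p$-equivalences. They commute with the deck transformations of $\widetilde Q$.*

**Proof.** A cell of $\widetilde K$ is a pair $(x,\alpha)$, where $\alpha$ is a cell of $\widetilde Q$ above the image of $x$. Given a tuple of such cells, append their first coordinates to $S$ to obtain $S'$, and use the colouring
$$\big((x,\alpha),(y,\alpha')\big)\longmapsto\big(c_{S'}(x,y),\alpha,\alpha'\big).$$
It is coherent: faces are taken coordinatewise, and each count in Definition 15 is either zero or the corresponding count for $c_{S'}$. This family of colourings satisfies the hypotheses of Lemma 17, so some choice of $b$ cells gives a certificate.

Choose $T'$ by applying (M) $b$ times. The joint colouring with marks $S',T'$ refines the one with marks $S,T$. Thus there is a map $Q_{S'}\to Q_S$ compatible with both $K$ and $L$. The colouring of $\widetilde L$ defined by $T'$ is matched with that of $\widetilde K$, and their common quotient is the displayed fibre product. Apply Lemma 18. Deck transformations act on the second coordinate alone. ∎

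**Proof of Theorem 5.** Take $S,T$ empty and the identity covering. ∎

## B. Proofs of Homotopy Results

We regard $\Delta$-complexes as simplicial sets by adding degeneracies freely. We use three classical results.

**Localisation** (Bousfield & Kan, 1972, Chs. I and V). For subrings $R\subseteq\mathbb Q$, there are maps $W\to R_\infty W$ into Kan complexes, natural in $W$ and $R$. The functor $R_\infty$ takes $R$-equivalences to homotopy equivalences. For nilpotent $W$, the map is the $R$-localisation.

**Fracture** (May & Ponto, 2012, §8.1). If the primes are partitioned into finitely many sets, a nilpotent space is the homotopy fibre product of the corresponding localisations over its rationalisation.

**Central series** (Stallings, 1965). For a group $G$, put $G_1=G$ and $G_{j+1}=[G,G_j]G_j^p$. An $\mathbb F_p$-equivalence of connected complexes induces isomorphisms between the quotients $G/G_j$ of their fundamental groups, for all $j$.

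A *bridge* between finite complexes $X$ and $Y$ consists of finite complexes $Q_p$ and $\mathbb F_p$-equivalences $X\to Q_p\leftarrow Y$ for all primes $p$, together with maps $Q_p\to Q_2$ commuting with the maps from $X$ and from $Y$.

In the setting of Proposition 19, if $k\ge2\beta(\widetilde K)+2$, then there is a bridge between $\widetilde K$ and $\widetilde L$, equivariant under deck transformations. To build it, apply the proposition for $p=2$. Then, starting each time from the resulting marks and covering, apply it once for each odd $p$.

**Lemma 20.** *Suppose there is a bridge between $X$ and $Y$. Then their integral cohomology rings are isomorphic. If they are connected, there are also maps $X\to Z\leftarrow Y$, equivariant if the bridge is, such that for $W\in\{X,Y\}$:*

1. *if $W$ is nilpotent, then $W\to Z$ is a weak equivalence;*
2. *if $H_1(W;\mathbb Z)=0$, then $Z$ is simply connected and $W\to Z$ is a $\mathbb Z$-equivalence.*

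**Proof.** The mapping cone of an $\mathbb F_p$-equivalence of finite complexes has finite reduced homology of order prime to $p$. The maps to $Q_p$ are therefore $\mathbb Z_{(p)}$-equivalences and $\mathbb Q$-equivalences. They give ring isomorphisms $H^*(X;\mathbb Z_{(p)})\cong H^*(Y;\mathbb Z_{(p)})$. Rationally, all of these agree with the one given by $Q_2$. A finitely generated abelian group $A$ is the fibre product of the groups $A\otimes\mathbb Z_{(p)}$ over $A\otimes\mathbb Q$. Hence the isomorphisms assemble to an integral ring isomorphism.

Let $J$ be the finite set of primes $p$ for which $X\to Q_2$ or $Y\to Q_2$ is not an $\mathbb F_p$-equivalence. Put $Q_0=Q_2$, $R^0=\mathbb Z[J^{-1}]$, and $R^p=\mathbb Z_{(p)}$ for $p\in J$. With $j$ ranging over $J\cup\{0\}$, define the homotopy fibre products
$$Z=\operatorname{holim}_j\big(R^j_\infty Q_j\to\mathbb Q_\infty Q_2\big),\qquad 
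\Lambda W=\operatorname{holim}_j\big(R^j_\infty W\to\mathbb Q_\infty W\big).$$
For $W\in\{X,Y\}$ we have natural maps $W\to\Lambda W\to Z$. The second is a weak equivalence, since it is one on each term of the diagram. If $W$ is nilpotent, so is the first, by fracture.

If $H_1(W;\mathbb Z)=0$, then $W^+$ is simply connected and $W\to W^+$ is a $\mathbb Z$-equivalence. Thus $\Lambda W\to\Lambda W^+\leftarrow W^+$ are weak equivalences, which proves 2. Equivariance follows from naturality. ∎

**Proof of Theorem 6.** With no initial marks and the identity covering, we obtain a bridge between $K$ and $L$. Parts 1 and 2 follow from Lemma 20.

For part 3, note that $L$ is connected by part 1. If $\beta_p(K)=0$, neither fundamental group has a nontrivial finite $p$-quotient. Otherwise, take $Q$ from Theorem 5. A marked flag is a singleton fibre, and so are its vertices. Since face maps send fibres onto fibres, every edge loop of $Q$ at such a vertex lifts to a loop. Hence $\pi_1K\to\pi_1Q$ is surjective.

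For finitely generated $G$, the largest residually $p$ quotient is $G/\bigcap_jG_j$. Our map is surjective on these quotients, and it is injective on them by Stallings' theorem. The same holds for $L\to Q$. ∎

Corollary 7 consists of the cases $\beta=0$ and $\beta=1$.

**Proposition 21.** *Let $K$ be connected with $g=|\pi_1(K^+)|$ finite. Let $B$ be the largest value of $\beta$ on connected covers of $K^+$. If $K\equiv_kL$ and $k\ge(\log_2g+2)B+2$, then $L$ is connected and $L^+\simeq K^+$.*

**Proof.** Theorem 6 shows that $L$ is connected. We maintain equivalent marked complexes $(K,S)$ and $(L,T)$, and a connected regular cover of $Q_S$ with finite solvable deck group $G$, whose pullbacks $\widetilde K,\widetilde L$ are connected. We start with no marks and $G=1$.

The surjection $\pi_1K\to G$ kills the perfect radical. Hence $|G|\le g$, and $\widetilde K$ has the homology of a connected cover of $K^+$. In particular, $\beta(\widetilde K)\le B$.

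Suppose $H_1(\widetilde K;\mathbb F_p)\ne0$ for some $p$. With at most $B$ new marks, Proposition 19 gives $\mathbb F_p$-equivalences $\widetilde K\to\widetilde Q'\leftarrow\widetilde L$, where $\widetilde Q'$ is a connected $G$-cover of $Q_{S'}$. Take the cover of $\widetilde Q'$ defined by the kernel of $\pi_1\widetilde Q'\to H_1(\widetilde Q';\mathbb F_p)$. This kernel is characteristic, so the composite cover of $Q_{S'}$ is regular. Its deck group is solvable, of order at least $2|G|$. Its pullbacks are connected, because $\pi_1\widetilde K$ and $\pi_1\widetilde L$ surject onto $H_1(\widetilde Q';\mathbb F_p)$. We continue with this cover.

After at most $\log_2g$ steps, $H_1(\widetilde K;\mathbb Z)=0$. The marked complexes are still equivalent at order $2B+2$, so there is a $G$-equivariant bridge. By Lemma 20, $H_1(\widetilde L;\mathbb Z)=0$, and there are equivariant $\mathbb Z$-equivalences $\widetilde K\to Z\leftarrow\widetilde L$ with $Z$ simply connected. Taking homotopy orbits gives acyclic maps
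$$K\simeq\widetilde K\times_GEG\longrightarrow Z\times_GEG\longleftarrow\widetilde L\times_GEG\simeq L.$$
Their kernels $\pi_1\widetilde K$ and $\pi_1\widetilde L$ are perfect. Since $G$ is solvable, these kernels are the perfect radicals. The middle space is thus a plus construction of both complexes. ∎

## C. Proofs of Lower Bounds

### C.1. Parity Systems

Let $A$ be an $m\times n$ matrix over $\mathbb F_2$ with five ones in each row. Call it *$w$-expanding* if, for $1\le t\le2w$, every sum of $t$ rows with distinct indices has more than $t$ nonzero entries.

**Lemma 22.** *For every $w\ge1$ there is a $w$-expanding matrix with $m=2n=O(w)$. There is also one with $m>n$ and $\ker A=0$.*

**Proof.** Choose rows independently and uniformly. If $t$ rows cover more than $3t$ variables, then more than $2\cdot3t-5t=t$ variables occur exactly once. For $t\le n^2/(2000m)$, the probability that some $t$ rows cover at most $3t$ variables is at most
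$$\binom mt\binom n{3t}\Big(\frac{3t}n\Big)^{5t}\le\Big(\frac{9e^4mt}{n^2}\Big)^t\le4^{-t}.$$
So $A$ is $w$-expanding with probability at least $2/3$ whenever $w\le n^2/(4000m)$. Taking $n=8000w$ and $m=2n$ proves the first claim.

For the second, take $m=\lceil n^{3/2}\rceil$ and $n$ large. A vector of weight $j\ge1$ has odd overlap with a random row with probability at least $j/(81n)$. To see this, draw the five variables in order. Require the first to lie in the support, and the other four to lie in the larger of the support and its complement. The expected number of nonzero vectors in $\ker A$ is thus at most $\sum_{j\ge1}(ne^{-m/(81n)})^j$, which tends to zero. ∎

In both cases $m>n$, so $Ax=b$ is unsolvable for some $b$.

### C.2. Twisted Complexes

For a set $U$ of variables, let $\mathrm{Sol}_b(U)\subseteq\mathbb F_2^U$ consist of the assignments satisfying all equations of $Ax=b$ supported in $U$. Fix a family $\mathcal I$ of sets of at most six variables, with $\emptyset\in\mathcal I$. Fix a connected complex $M$ with face poset $P$, and put $\pi=\pi_1M$.

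Let $W_b$ be the order complex of the poset of pairs $(U,f)$, where $U\in\mathcal I$ and $f:\mathrm{Sol}_b(U)\to P$, ordered by
$$(U,f)\le(U',f')\iff U\subseteq U'\text{ and }f(a|_U)\le f'(a)\text{ for all }a\in\mathrm{Sol}_b(U').$$
The pairs with $U=\emptyset$ span a copy of $\operatorname{sd}M$.

This poset is the Grothendieck construction of $U\mapsto P^{\mathrm{Sol}_b(U)}$. By Thomason (1979), the nerve of a Grothendieck construction is naturally homotopy equivalent to the homotopy colimit of the nerves. Constant functions give compatible base points, and $\mathcal I$ has contractible nerve. With van Kampen's theorem, we obtain
$$W_b\simeq\operatorname*{hocolim}_{U\in\mathcal I}M^{\mathrm{Sol}_b(U)},\qquad\pi_1W_b\cong\operatorname*{colim}_{U\in\mathcal I}\pi^{\mathrm{Sol}_b(U)}.\tag{4}$$

**Lemma 23.** *If $A$ is $w$-expanding with $w\ge6(k+1)$, then $W_0\equiv_kW_b$ for all $b$. This remains true after gluing a fixed complex to both along a full subcomplex $\operatorname{sd}M$, or after replacing both by the suspensions of their 2-skeleta.*

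**Proof.** For $|U|\le w$, let $D_U$ consist of the equations supported in $U$ that are sums of at most $w$ equations of $Ax=b$. The sum of two members is a sum of $t\le2w$ distinct equations and has at most $w$ variables. Expansion forces $t\le w$, so $D_U$ is a vector space. Expansion also shows that it omits $0=1$. Its solution set $H_U\subseteq\mathrm{Sol}_b(U)$ is therefore nonempty. For $U'\subseteq U$, the space $D_{U'}$ consists of the members of $D_U$ supported in $U'$. Hence restriction $H_U\to H_{U'}$ is onto.

Let the *support* of a simplex or flag be the largest set $U$ occurring among its vertices. Added vertices have empty support. For $h\in H_U$, translation by $h$ gives bijections $\mathrm{Sol}_0(U')\to\mathrm{Sol}_b(U')$ for all $U'\subseteq U$, compatible with restriction. These induce a support-preserving isomorphism $\theta_h$ between the subcomplexes supported in $U$. Its effect on a flag depends only on the restriction of $h$ to that flag's support.

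Duplicator keeps the pebbled map equal to a restriction of $\theta_h$, where $h\in H_U$ and $U$ is the union of the pebbled supports. When a pebble is lifted, she restricts $h$, so that $|U|\le6k$. For each $V\in\mathcal I$ she extends $h$ to some $h_V\in H_{U\cup V}$, and maps the flags of support exactly $V$ by $\theta_{h_V}$. This is a bijection, and every choice by Spoiler preserves the invariant. ∎

**Proof of Theorem 9.** Take the first matrix of Lemma 22 with $w=6(k+1)$. Let $M$ be the boundary of a triangle. Let $\mathcal I$ consist of $\emptyset$, the singletons, and the $m$ row supports, which are distinct by expansion. Each support carries boundedly many simplices, so $W_b$ has $O(k)$ simplices.

By (4), $H_1(W_b;\mathbb F_2)$ is the colimit of the spaces of functions $\mathrm{Sol}_b(U)\to\mathbb F_2$. The affine functions form a subdiagram. It is everything for $|U|\le1$, and has codimension $16-5=11$ at each row support. Row supports are maximal in $\mathcal I$, so complements split off. The colimit of the affine subdiagram is the space of affine functions on $\mathbb F_2^n$ modulo the equations. Therefore
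$$\dim H_1(W_b;\mathbb F_2)=11m+n+1-\operatorname{rank}(A\mid b).$$
This differs between $b=0$ and an unsolvable $b$. Let $K$ and $L$ be the suspensions of the 2-skeleta of these two connected complexes. They are simply connected, the difference moves to $H_2$, and Lemma 23 applies. ∎

### C.3. Perfect Groups

**Lemma 24.** *Let $\pi$ be perfect, let $\mathcal I$ contain all sets of at most six variables, and let $\Gamma$ be the colimit in (4). If $Ax=b$ is unsolvable, then $\Gamma=1$. If $b=0$ and $\ker A=0$, then the map $\pi\to\Gamma$ from $U=\emptyset$ is an isomorphism.*

**Proof.** For an assignment $a$ to $U\in\mathcal I$ and $g\in\pi$, let $g_a\in\Gamma$ be the image of the function equal to $g$ at $a$ and to $1$ elsewhere. Set $g_a=1$ if $a\notin\mathrm{Sol}_b(U)$, and $g_{a\cup a'}=1$ if $a$ and $a'$ conflict. A *literal* $\ell$ assigns one variable, and $\bar\ell$ assigns it the other value. Whenever at most six variables are involved,
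$$g_a=g_{a\cup\ell}\,g_{a\cup\bar\ell},\qquad[g_a,h_{a'}]=[g,h]_{a\cup a'}.\tag{5}$$
Each subgroup $\Gamma_a=\{g_a:g\in\pi\}$ is perfect, and $[\Gamma_a,\Gamma_{a'}]=\Gamma_{a\cup a'}$ in the same range. So $\Gamma$ is perfect and is generated by the $\Gamma_\ell$.

Let $N_\ell$ be generated by the groups $\Gamma_{\ell\cup\ell'}$ for all literals $\ell'$. By (5), $N_\ell$ and $N_{\bar\ell}$ commute and generate $\Gamma$. Iterated commutators show that $N_\ell$ contains $\Gamma_a$ whenever $a$ extends $\ell$.

By Grün's lemma, the quotient $\overline\Gamma$ of the perfect group $\Gamma$ by its centre has trivial centre. The images of $N_\ell$ and $N_{\bar\ell}$ have central intersection, so $\overline\Gamma$ is their direct product. Let $\varepsilon_\ell$ be the projection onto the first factor. By (5),
$$\varepsilon_\ell(g_a)=g_{a\cup\ell}\quad\text{in }\overline\Gamma\text{, whenever }a\text{ has at most five variables.}$$
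Evaluating on generators shows that these endomorphisms commute.

For a total assignment $\alpha$, let $\varepsilon_\alpha$ be the composite of the $\varepsilon_\ell$ over its literals. Repeated use of $\gamma=\varepsilon_\ell(\gamma)\varepsilon_{\bar\ell}(\gamma)$ writes each $\gamma\in\overline\Gamma$ as a product of the $\varepsilon_\alpha(\gamma)$, one for each $\alpha$. If $\alpha$ violates an equation, the five corresponding projections together kill every generator $g_{\ell'}$. So $\varepsilon_\alpha$ is trivial unless $\alpha$ is a solution.

If there is no solution, then $\overline\Gamma=1$. Thus $\Gamma$ is abelian and perfect, hence trivial.

If zero is the only solution, then $\varepsilon_0$ is the identity. For a literal $\ell$ of value $1$, the map $\varepsilon_\ell=\varepsilon_\ell\varepsilon_0$ is then trivial. So $\Gamma_\ell$ is central and perfect, hence trivial, and $\Gamma_{\bar\ell}=\Gamma_\emptyset$ by (5). Thus $\pi\to\Gamma$ is onto. Evaluation at the zero assignment is a left inverse. ∎

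**Proof of Theorem 10.** Choose generators $g_1,\dots,g_r$ of $N$. Since $N$ is perfect, $g_i=w_i(g_1,\dots,g_r)$ for words $w_i$ in the commutator subgroup of the free group. The presentation complex $M$ of $\langle x_1,\dots,x_r\mid x_i=w_i\rangle$ is acyclic, and it maps to $K$ with image $N$ on $\pi_1$. After triangulating and passing to a simplicial mapping cylinder, we may assume $M\subseteq K$.

Take the second matrix of Lemma 22 with $w=6(k+1)$, an unsolvable $b$, and $\mathcal I$ as in Lemma 24. All powers of $M$ are acyclic. By (4), $W_b$ therefore has the homology of the nerve of $\mathcal I$, which is contractible. It is simply connected by Lemma 24, so $W_b$ is contractible.

For $W_0$, evaluation at zero gives a retraction onto $M$. It is an isomorphism on $\pi_1$ by Lemma 24. On universal covers it becomes
$$\operatorname*{hocolim}_{U\in\mathcal I}\ \widetilde M\times M^{\mathrm{Sol}_0(U)\setminus\{0\}}\longrightarrow\widetilde M.$$
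This is a $\mathbb Z$-equivalence, because $M$ is acyclic and $\mathcal I$ has contractible nerve. By Whitehead's theorem, $M\to W_0$ is a homotopy equivalence.

Put
$$K'=\operatorname{sd}K\cup_{\operatorname{sd}M}W_0,\qquad K''=\operatorname{sd}K\cup_{\operatorname{sd}M}W_b.$$
Then $K'\simeq K$, and $K'\equiv_kK''$ by Lemma 23. By van Kampen's theorem, $K\to K''$ kills exactly the normal closure of $N$. Over the universal cover of $K''$, excision identifies the relative homology with a sum of copies of $H_*(W_b,M)=0$. Hence this map is acyclic. ∎

**Proof of Theorem 12.** Let $k_0$ be the bound in Proposition 21. It depends only on $K^+$, and equals $2\beta(K)+2$ when $H_1(K;\mathbb Z)=0$. Applying that proposition along a chain of relations $\equiv_k$ and $\simeq$ proves the forward implication.

Conversely, suppose $L$ is connected and $L^+\simeq K^+$. The perfect radicals of $\pi_1K$ and $\pi_1L$ have finite index, so they are finitely generated. Applying Theorem 10 to them gives
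$$K\simeq K'\equiv_kK''\simeq K^+\simeq L^+\simeq L''\equiv_kL'\simeq L.\qquad∎$$

## D. Proofs for Graphs and Networks

**Proof of Corollary 8.** Represent a flag by its type and a list of the vertices of its largest simplex, ordered so that each of its simplices is an initial segment. The list has at most $\omega$ entries, and the number of lists representing a flag depends only on its type. Equality and face relations are quantifier-free conditions on the lists. Counting tuples can be expressed by counting quantifiers on their entries, without further variables.

A counting sentence about flags with $k+1$ variables thus translates into one about the graph with $\omega(k+1)$ variables. Take $k=2\beta(K)+2$. ∎

**Proof of Corollary 13.** On a finite family, $k$-SWL stabilises after finitely many rounds and uses finitely many colours. Sums of one-hot vectors encode multisets injectively, and ReLU MLPs interpolate any function on a finite set. So some network computes the stable histogram. By Theorem 6, the invariant is a function of this histogram, which the last MLP interpolates. ∎

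**Proof of Theorem 14.** Types distinguish the faces of a flag. Hence a stable SWL colour determines the colour of each face $d_ix$, and the number of cofaces of each colour. Each run therefore has a quotient $\Delta$-complex $Q$. Its space $V$ of rational cochains is preserved by $\partial$ and $\partial^\top$, whose actions on $V$ are determined by the colours.

Let $\Delta=\partial\partial^\top+\partial^\top\partial$ be the Hodge Laplacian of the subdivision. The Hodge decomposition restricts to $V$, and identifies $H^*(Q;\mathbb Q)\to H^*(K;\mathbb Q)$ with the inclusion $V\cap\ker\Delta\subseteq\ker\Delta$. This map is thus injective for every run, and likewise for $L$.

For a constant tuple $(x,\dots,x)$, the indicator of $x$ lies in $V$. Its run therefore determines $(\Delta^j)_{xx}$ for all $j\ge0$. Such runs are recognisable from their histograms, so $K$ and $L$ have equal traces $\operatorname{tr}\Delta^j$. Their Laplacians have the same spectrum, and $\dim H^*(L;\mathbb Q)=m$.

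The orthogonal projection $\Pi$ onto $\ker\Delta$ is a polynomial in $\Delta$. Mark $m$ flags of $K$ whose rows of $\Pi$ span $\ker\Delta$. These rows lie in $V$, so $K\to Q$ is a $\mathbb Q$-equivalence. Some run on $L$ has the same histogram, and hence the same quotient. The injection $H^*(Q;\mathbb Q)\to H^*(L;\mathbb Q)$ is between spaces of dimension $m$, so it is an isomorphism. ∎
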